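\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\renewcommand{\theenumi}{\roman{enumi}}
\renewcommand{\labelenumi}{{\rm(\theenumi)}}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\bar x}
\newcommand{\ang}[1]{\langle #1\rangle}
\newcommand{\tn}[1]{|\!|\!| #1|\!|\!|}
\newcommand{\tr}{\operatorname{tr}}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\claim}[1]{\smallskip\noindent\underline{Claim #1}.}
\newcommand{\xqed}{\hfill$\triangleleft$\smallskip}

\title{Generalized Separation of Collections of Sets in $L^\infty$}
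\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized separation of arbitrary closed sets by Fr\'echet normals requires an Asplund space, and this excludes $L^\infty$.
We prove that it nevertheless holds in $L^\infty(T;X)$, with general product norms, as soon as each of the sets is either convex or defined by an arbitrary closed pointwise constraint, and the separable space $X$ is superreflexive.
This property characterizes superreflexivity.
When the convex sets are weak$^*$ closed, the normals to the pointwise constraints can be taken integrable.
As an application, we obtain an exact formula for the transversality constant of a nonconvex pointwise constraint coupled through an arbitrary bounded linear operator.
For sequence spaces and weak$^*$ closed convex sets, a different argument shows that reflexivity of $X$ is enough.
\end{abstract}

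\noindent\textbf{AMS classification:} 49J52; 49J53; 49K27; 46B10; 46E40

\section{Introduction}

This paper is about separating nonconvex sets of essentially bounded functions.
Constraints of the form $x(t)\in S(t)$ are naturally posed in $L^\infty$ when one studies weak minimizers or uniform stability.
The separation theory based on Fr\'echet normals does not apply in this space.
We show that its conclusions are still true for such constraints, however they are coupled by convex conditions, and we determine for which spaces of values this is so.

We consider nonempty closed subsets $\Omega_1,\ldots,\Omega_n$ $(n>1)$ of a Banach space $E$ and put $\widehat\Omega:=\Omega_1\times\ldots\times\Omega_n$.
A norm and its dual norm are denoted by the same symbol.
The open and closed balls are $B_\rho(x)$ and $\overline B_\rho(x)$, and $d$ is the distance between points or sets.
The Fr\'echet normal cone is denoted by $N^F$.

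\begin{definition}[Extremality]\label{D1}
Let $\bx\in\bigcap_{i=1}^n\Omega_i$.
The collection $\{\Omega_1,\ldots,\Omega_n\}$ is called extremal at $\bx$ if, for some $\rho>0$, one has $\bigcap_{i=1}^n(\Omega_i-a_i)\cap B_\rho(\bx)=\emptyset$ with vectors $a_1,\ldots,a_n$ of arbitrarily small norm.
\end{definition}

The \emph{extremal principle} \cite{KruMor80,MorSha96} says that, in an Asplund space, extremality implies the following condition.
\begin{itemize}
\item[(EP)]
For every $\eps>0$, there are $x_i\in\Omega_i\cap B_\eps(\bx)$ and $x_i^*\in N^F_{\Omega_i}(x_i)$ such that $\|\sum_{i=1}^nx_i^*\|<\eps$ and $\sum_{i=1}^n\|x_i^*\|=1$.
\end{itemize}
Cuong and Kruger \cite{CuoKru}, extending the theorem of Zheng and Ng \cite{ZheNg11}, showed that this principle and its quantitative refinements are instances of a single statement about norms on product spaces.
We call a pair of norms $\tn{\cdot}$ on $E^{n-1}$ and $\tn{\cdot}_+$ on $E^n$ \emph{admissible} if the first one is bounded by a multiple of the maximum norm and the second one is equivalent to the maximum norm.
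For $\hat u=(u_1,\ldots,u_n)$, set
\begin{equation}\label{gap}
f(\hat u):=\tn{(u_1-u_n,\ldots,u_{n-1}-u_n)}.
\end{equation}

\begin{theorem}[{\cite[Theorem~3.1(ii)]{CuoKru}}]\label{CK}
If $E$ is Asplund, the norms are admissible and $\bigcap_{i=1}^n\Omega_i=\emptyset$, then the following condition holds.
\begin{itemize}
\item[{\rm(GS)}]
Whenever $\eps,\delta>0$, $\tau\in(0,1)$, $\widehat\omega\in\widehat\Omega$ and $f(\widehat\omega)<\inf_{\widehat\Omega}f+\eps$, there are $\hat x\in\widehat\Omega$ with $\tn{\hat x-\widehat\omega}_+<\delta$ and $\hat x^*\in(E^*)^n$ such that
\begin{gather}
\label{GS1}
\sum_{i=1}^nx_i^*=0,\qquad\tn{(x_1^*,\ldots,x_{n-1}^*)}=1,\qquad
\sum_{i=1}^{n-1}\ang{x_i^*,x_n-x_i}>\tau f(\hat x),\\
\label{GS2}
d\big(\hat x^*,N^F_{\widehat\Omega}(\hat x)\big)<\eps/\delta,
\end{gather}
the last distance being taken in the norm $\tn{\cdot}_+$.
\end{itemize}
\end{theorem}

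For arbitrary closed sets, the Asplund assumption is necessary \cite{MorSha96,FabMor98}.
Outside Asplund spaces, the statements in \cite{ZheNg11,CuoKru} and in the more recent paper \cite{CuoKruTha} use Clarke normals, and they no longer have converses.
Weaker notions of smoothness are of little help in $\ell^\infty$, which carries a nowhere G\^ateaux differentiable continuous seminorm \cite{Phe93}.

The loss caused by Clarke normals is visible in the simplest cases.
In $L^\infty(0,1)^2$, let $\Omega_1:=\{(u,|u|)\}$ and $\Omega_2:=\{0\}\times L^\infty(0,1)$.
These sets meet after any translations, with a linear estimate.
Near the constant functions $(\eps,\eps)$ and $(-\eps,\eps)$, the set $\Omega_1$ coincides with two subspaces whose intersection is $\{0\}$.
Its Clarke normal cone at the origin is therefore the whole dual space, and Clarke normals ``separate'' the two sets.

Let $(T,\Sigma,\mu)$ be a complete $\sigma$-finite measure space, and $X$ be a separable Banach space.
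We call a subset of $L^\infty(T;X)$ \emph{decomposable} if it is nonempty and has the form
\begin{equation}\label{dec}
\Omega=\{x\in L^\infty(T;X)\mid x(t)\in S(t)\ \text{a.e.}\},
\end{equation}
where $S:T\rightrightarrows X$ has nonempty closed values and a measurable graph.
No convexity or regularity of $S(t)$ is assumed.
Our main result is the following.

\begin{theorem}\label{main}
Let $E:=L^\infty(T;X)$, and let $T$ contain infinitely many disjoint sets of positive measure.
Consider finite collections of nonempty closed subsets of $E$, each of which is convex or decomposable.
The following assertions are equivalent:
\begin{enumerate}
\item
$X$ is superreflexive;
\item
every such collection with empty intersection satisfies {\rm(GS)} for all admissible norms;
\item
every such collection satisfies {\rm(EP)} at every point at which it is extremal.
\end{enumerate}
\end{theorem}

The theorem covers all finite-dimensional $X$, separable Hilbert spaces and separable $L^p$ spaces with $1<p<\infty$.
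To the best of our knowledge, it is new even for $X=\R^m$.
The convex sets are arbitrary, so they can express linear differential or integral equations, or any other convex interaction between the values $x(t)$.
The normals to the decomposable sets have an explicit form: a field of pointwise Fr\'echet normals multiplied by a scalar finitely additive measure.
If the convex sets are weak$^*$ closed, this measure can be replaced by an integrable function.
These normals give an exact formula for the transversality constant (Theorem~\ref{T4}).
Corollary~\ref{MF} restates the formula in terms of linear inequalities, with no reference to $(L^\infty)^*$.

The closest earlier results are of three kinds.
Normal and tangent cones to decomposable sets in Lebesgue spaces are studied in \cite{PalZei00,MehWac18,Evg26}.
Exact stability moduli for perturbations in $\ell^\infty$ are obtained in \cite{CLMP} for linear and convex inequality systems.
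Extremal principles for infinitely many nonconvex sets are given in \cite{MorPha11,KruLop12}.
There all the sets constrain the same point, and extremality is defined through finite subcollections.

Several ideas in the proofs are borrowed.
The form of Theorem~\ref{T31} is that of the multidirectional mean value inequality of Clarke and Ledyaev \cite{ClaLed94}.
Its proof adapts the method of aiming at nearest points, known from approachability \cite{Bla56} and from differential games and control \cite{KraSub88,CLSW}; a coordinatewise version of approachability is due to Lehrer \cite{Leh02}.
The passage from a sum rule to (GS) follows \cite{CuoKru}.
The counterexample behind (ii)~$\Rightarrow$~(i) and (iii)~$\Rightarrow$~(i) combines the use of rough convex functions in \cite{FabMor98} with finite trees, which also obstruct uniform affine approximation \cite{BJLPS}.

Section~\ref{S2} fixes the tools and introduces the normals we use.
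The implications (i)~$\Rightarrow$~(ii) and (i)~$\Rightarrow$~(iii) are proved in Sections~\ref{S3} and~\ref{S4}, respectively, and their converses in Section~\ref{S5}.
Section~\ref{S6} treats sequence spaces without assuming superreflexivity.

\section{Preliminaries}\label{S2}

\paragraph*{Normal cones and subdifferentials.}
For $x\in\Omega$, the cone $N^F_\Omega(x)$ consists of all $x^*$ satisfying $\ang{x^*,u-x}\le o(\|u-x\|)$ as $\Omega\ni u\to x$.
It is not affected by equivalent renormings.
The Fr\'echet normal cone to a finite product is the product of the normal cones to the factors.
For a convex set $K$, it is the normal cone $N_K$ of convex analysis.
The symbol $\partial$ is applied to convex functions only.
We use freely the sum rule for two convex functions, one of which is continuous.

\paragraph*{Ekeland variational principle and the fuzzy sum rule.}
The next two lemmas come from \cite{Eke74} and \cite{Fab89}; see also \cite{Mor06}.

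\begin{lemma}\label{EVP}
Let $g$ be a real lower semicontinuous function on a complete metric space, $\eps,\lambda>0$ and $g(x_0)<\inf g+\eps$.
Then some point $x$ with $d(x,x_0)<\lambda$ and $g(x)\le g(x_0)$ minimizes $g+(\eps/\lambda)d(\cdot,x)$.
\end{lemma}

\begin{lemma}\label{FSR}
Let a Lipschitz convex function $g$ on an Asplund space attain its minimum over a closed set $\Theta$ at $x^\circ$.
Then, for every $\xi>0$, there are $x\in\Theta\cap B_\xi(x^\circ)$, $y\in B_\xi(x^\circ)$ and $y^*\in\partial g(y)$ with $d(-y^*,N^F_\Theta(x))<\xi$.
\end{lemma}

\paragraph*{Superreflexive spaces.}
Superreflexivity is preserved by duality and by finite products.
The next lemma gathers classical results of Enflo, James and Stechkin \cite{Enf72,Jam72,Ste63}; see also \cite{DGZ}.

\begin{lemma}\label{SRX}
\begin{enumerate}
\item
A superreflexive space has an equivalent norm which is both uniformly convex and uniformly smooth.
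\item
In a uniformly convex Banach space, the points having a nearest point in a given nonempty closed set are dense.
\item
If $Z$ is not superreflexive, there is a $\delta>0$ with the following property.
For every $m$, the unit ball of $Z^*$ contains elements $z^*_\sigma$, indexed by the strings $\sigma$ of signs of length $|\sigma|\le m$, such that
\[
z^*_\sigma=\tfrac12(z^*_{\sigma+}+z^*_{\sigma-})\quad\text{and}\quad\|z^*_{\sigma+}-z^*_{\sigma-}\|>\delta\qquad(|\sigma|<m).
\]
\end{enumerate}
\end{lemma}

If the norm of $X$ is uniformly smooth, its derivative $j$ is continuous on $X\setminus\{0\}$ and $\|j(z)\|=1$.
There is also a bounded nondecreasing function $\theta:\R_+\to\R_+$ with $\theta(0+)=0$ such that
\begin{equation}\label{us}
\|z+w\|\le\|z\|+\ang{j(z),w}+\theta\big(\|w\|/\|z\|\big)\|w\|\qquad(z\ne0,\ w\in X).
\end{equation}

\paragraph*{Decomposable sets.}
Until the end of Section~\ref{S5}, $E:=L^\infty(T;X)$ with the norm $\|\cdot\|_\infty$.
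Decomposable sets are closed.
A product of $k$ of them is a decomposable subset of $L^\infty(T;X^k)$.
If $X$ is reflexive, then $E$ is the dual of $L^1(T;X^*)$, and this defines its weak$^*$ topology.
For $S$ as in \eqref{dec}, the function $(t,y)\mapsto d(y,S(t))$ is jointly measurable.
A jointly measurable subset of the product of $T$ and a Polish space has a measurable selection if all its sections are nonempty; see \cite[Chapter~III]{CasVal77}.

\begin{definition}\label{D2}
Let $\Omega$ be given by \eqref{dec}, and $x\in\Omega$.
A \emph{normal field} to $\Omega$ at $x$ is a pair $(T_0,p)$, where $\mu(T_0)>0$, $p:T_0\to X^*$ is strongly measurable, $\|p(t)\|=1$, and
\begin{equation}\label{nf}
\ang{p(t),u-x(t)}\le\theta_0\big(\|u-x(t)\|\big)\|u-x(t)\|\quad\text{for a.e. }t\in T_0\text{ and all }u\in S(t),
\end{equation}
with some nondecreasing $\theta_0:\R_+\to\R_+$ independent of $t$ and satisfying $\theta_0(0+)=0$.
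\end{definition}

Given a normal field and a positive linear functional $\nu$ on $L^\infty(T_0)$, define $\nu p\in E^*$ by
\[
\ang{\nu p,h}:=\nu\big(\ang{p(\cdot),h(\cdot)}\big)\qquad(h\in E).
\]
Let $N^U_\Omega(x)$ be the cone formed by $0$ and all such functionals $\nu p$.
We also use the cone of integrable normals
\[
N^1_\Omega(x):=\{\lambda\in L^1(T;X^*)\mid\lambda(t)\in N^F_{S(t)}(x(t))\ \text{a.e.}\}.
\]

\begin{proposition}\label{P2}
We have $N^U_\Omega(x)\cup N^1_\Omega(x)\subset N^F_\Omega(x)$ and $\|\nu p\|=\nu(1)$.
\end{proposition}

\begin{proof}
By \eqref{nf}, $\ang{\nu p,u-x}\le\nu(1)\theta_0(\|u-x\|_\infty)\|u-x\|_\infty$ for all $u\in\Omega$.
This gives the inclusion for $N^U$.
Let $\lambda\in N^1_\Omega(x)$ and $\Omega\setminus\{x\}\ni u_k\to x$.
The positive parts of $\ang{\lambda(t),u_k(t)-x(t)}/\|u_k-x\|_\infty$ tend to $0$ a.e. and do not exceed $\|\lambda(t)\|$.
Dominated convergence gives the inclusion for $N^1$.
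Clearly, $\|\nu p\|\le\nu(1)$.
For the opposite inequality, given $\eps>0$, select a measurable $h$ with $\|h\|_\infty\le1$ and $\ang{p(t),h(t)}\ge1-\eps$ on $T_0$.
\end{proof}

\section{Generalized separation}\label{S3}

In this section and the next one, $X$ is separable and superreflexive.
We begin by separating a decomposable set from an arbitrary bounded convex set.
We write $[0,1]C:=\{sh\mid s\in[0,1],\ h\in C\}$.

\begin{theorem}\label{T31}
Let $\Omega\subset E$ be decomposable, $\omega\in\Omega$, $C\subset E$ be nonempty, bounded and convex, and $\eps>0$.
Suppose that $d(\omega+C,\Omega)>0$.
\begin{enumerate}
\item
There are $x\in\Omega$ and $x^*\in N^U_\Omega(x)$ such that
\begin{equation}\label{sep}
d\big(x,\omega+[0,1]C\big)<\eps,\qquad\inf_{h\in C}\ang{x^*,h}>0.
\end{equation}
\item
If $C$ is weak$^*$ compact, then $x^*$ can be chosen in $N^1_\Omega(x)$.
\end{enumerate}
\end{theorem}

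\begin{proof}
The statement is invariant under equivalent renormings of $X$: a normal field only has to be normalized again, and the factor is absorbed in $\nu$.
We may thus assume that $X$ is uniformly convex and uniformly smooth.
Put $r:=\sup_{h\in C}\|h\|_\infty$.
Choose first $\eta>0$ and then an integer $N\ge1$ so that
\begin{equation}\label{par}
8\eta<\min\{\eps,d(\omega+C,\Omega)\},\qquad r/N\le\eta,\qquad r\,\theta\big(r/(N\eta)\big)\le\eta.
\end{equation}
We shall try to travel from $\omega$ to $\omega+C$ in $N$ steps while staying uniformly close to the sets $S(t)$.
The step at which this attempt breaks down provides $x$ and $x^*$.

\claim1
Let $c\in E$ and $d(c(t),S(t))\le e$ a.e. for some number $e$.
There are $y\in E$ and $x\in\Omega$ such that
\begin{equation}\label{proj}
\|y-c\|_\infty\le\eta/N,\qquad\|y(t)-x(t)\|=d(y(t),S(t))\le e+\eta/N\quad\text{a.e.}
\end{equation}
If $T_0:=\{t\mid\|y(t)-x(t)\|\ge\eta\}$ has positive measure, then $T_0$ and $p(t):=j(y(t)-x(t))$ form a normal field to $\Omega$ at $x$.
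\smallskip

The set of all $(t,y,x)\in T\times X\times X$ with $\|y-c(t)\|\le\eta/N$, $x\in S(t)$ and $\|y-x\|=d(y,S(t))$ is measurable.
Its sections are nonempty by Lemma~\ref{SRX}(ii).
A measurable selection satisfies \eqref{proj} and is therefore essentially bounded.
For a.e. $t\in T_0$ and all $u\in S(t)$, we have $\|y(t)-x(t)\|\le\|y(t)-u\|$.
Applying \eqref{us} with $z:=y(t)-x(t)$ and $w:=x(t)-u$, we obtain \eqref{nf} with $\theta_0(s):=\theta(s/\eta)$.
\xqed

\claim2
Let $(T_0,p)$ be a normal field to $\Omega$ at $x$.
Suppose that no $h\in C$ satisfies
\begin{equation}\label{aim}
\ang{p(t),h(t)}\le\eta\quad\text{for a.e. }t\in T_0.
\end{equation}
Then $\inf_{h\in C}\ang{x^*,h}>0$ for some $x^*\in N^U_\Omega(x)$.
If $C$ is weak$^*$ compact, one can take $x^*\in N^1_\Omega(x)$.
\smallskip

The convex subsets $D:=\{\ang{p(\cdot),h(\cdot)}\mid h\in C\}$ and $D':=\{\varphi\mid\varphi\le\eta\text{ a.e.}\}$ of $L^\infty(T_0)$ are disjoint, and $D'$ has interior points.
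Hence, $\inf_D\nu\ge\sup_{D'}\nu$ for some nonzero continuous linear functional $\nu$.
Being bounded above on $D'$, this functional is positive.
Therefore $\sup_{D'}\nu=\eta\nu(1)>0$, and $x^*:=\nu p$ has the required property.

The map $h\mapsto\ang{p(\cdot),h(\cdot)}$ is weak$^*$ continuous, and $D'$ is weak$^*$ closed.
If $C$ is weak$^*$ compact, then so is $D$, and $\nu$ can be chosen to be a nonnegative function in $L^1(T_0)$.
Then $\nu p$, extended by zero, belongs to $N^1_\Omega(x)$.
\xqed

\claim3
In the setting of Claim 1, let $e\ge2\eta$, and let $h\in C$ satisfy \eqref{aim}.
(If $\mu(T_0)=0$, then $h\in C$ is arbitrary.)
Then
\[
d\big(c(t)+h(t)/N,S(t)\big)\le e+4\eta/N\quad\text{a.e.}
\]

By \eqref{proj}, the left-hand side is at most $\|y(t)-x(t)+h(t)/N\|+\eta/N$.
For $t\notin T_0$, this is at most $\eta+r/N+\eta/N\le e+\eta/N$.
For $t\in T_0$, conditions \eqref{us}, \eqref{proj}, \eqref{aim} and \eqref{par} give
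\[
\Big\|y(t)-x(t)+\frac{h(t)}N\Big\|\le\Big(e+\frac\eta N\Big)+\frac\eta N+\theta\Big(\frac r{N\eta}\Big)\frac rN\le e+\frac{3\eta}N.
\]
\xqed

\claim4
Assertions (i) and (ii) hold.
\smallskip

Put $c_0:=\omega$ and $e_k:=2\eta+4k\eta/N$, so that $e_k\le6\eta$ for $k\le N$.
Suppose that $k\le N$ and $h_1,\ldots,h_k\in C$ have been found such that $c_k:=\omega+(h_1+\ldots+h_k)/N$ satisfies $d(c_k(t),S(t))\le e_k$ a.e.
Apply Claim 1 to $c_k$.
It gives a point $x\in\Omega$ with $\|x-c_k\|_\infty\le8\eta$.
As $C$ is convex, $c_k\in\omega+[0,1]C$, and $c_k\in\omega+C$ if $k=N$.
By \eqref{par}, we conclude that $k<N$ and that $x$ satisfies the first inequality in \eqref{sep}.

If $\mu(T_0)>0$ and no $h\in C$ satisfies \eqref{aim}, then Claim 2 finishes the proof.
Otherwise, Claim 3 supplies $h_{k+1}$, and the construction continues.
Since it cannot reach $k=N$, the first case must occur at some step.
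\end{proof}

\begin{remark}
All the estimates are made at individual points $t$.
No differentiability of the norm of $E$ is involved, and the smoothness of $X$ serves to make one step length $1/N$ suitable for all $t$.
\end{remark}

Theorem~\ref{T31} allows us to replace a decomposable set locally by a half-space.
This yields a substitute for Lemma~\ref{FSR}.

\begin{theorem}\label{T32}
Let $\Omega\subset E$ be decomposable, $K$ be a closed convex subset of an arbitrary Banach space $W$, and $g:E\times W\to\R$ be convex and Lipschitz.
Suppose that $z^\circ=(x^\circ,w^\circ)$ is a local minimizer of $g$ over $\Omega\times K$, and let $\xi>0$.
\begin{enumerate}
\item
There are $(x,w)\in(\Omega\times K)\cap B_\xi(z^\circ)$, $z'\in B_\xi(z^\circ)$ and $z^*\in\partial g(z')$ such that
\[
d\big(-z^*,N^U_\Omega(x)\times N_K(w)\big)<\xi.
\]
\item
If $W$ is a dual space, $K$ is weak$^*$ closed and $g$ is weak$^*$ lower semicontinuous, then the same is true with $N^1$ in place of $N^U$.
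\end{enumerate}
\end{theorem}

\begin{proof}
As $\xi$ is arbitrary, the choice of an equivalent norm on $E\times W$ is immaterial, and we use the maximum norm.
Let $L>0$ be a Lipschitz constant of $g$.
Take $r\in(0,\xi/2)$ such that $z^\circ$ minimizes $g$ over $(\Omega\times K)\cap B_{2r}(z^\circ)$.
Let $C$ be the set of all $h\in E$ for which there is a $w\in K$ with
\[
(x^\circ+h,w)\in\overline B_r(z^\circ)\quad\text{and}\quad g(x^\circ+h,w)\le g(z^\circ)-\xi r/4.
\]
This set is convex and lies in $\overline B_r(0)$.
In case (ii), it is the projection of a weak$^*$ compact set and hence is weak$^*$ compact.

Let $h$ and $w$ be as above.
A point $u\in\Omega$ with $\|u-x^\circ-h\|_\infty<\min\{r,\xi r/(4L)\}$ would satisfy $(u,w)\in B_{2r}(z^\circ)$ and $g(u,w)<g(z^\circ)$, which is impossible.
Thus, if $C\ne\emptyset$, Theorem~\ref{T31} applies with $\omega:=x^\circ$ and $\eps:=r$.
It gives $x\in\Omega\cap B_{2r}(x^\circ)$ and $x^*\in N^U_\Omega(x)$ (in case (ii), $x^*\in N^1_\Omega(x)$) such that $C$ does not meet
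\[
H:=\{h\in E\mid\ang{x^*,h}\le0\}.
\]
If $C=\emptyset$, the same holds with $x:=x^\circ$ and $x^*:=0$.

Consider the closed convex set $M:=(x^\circ+H)\times K$, which contains $z^\circ$.
Since $C\cap H=\emptyset$, we have $g>g(z^\circ)-\xi r/4$ on $M\cap\overline B_r(z^\circ)$.
Apply Lemma~\ref{EVP} on the latter set with the parameters $\xi r/3$ and $r/2$.
We get a point $z'=(x',w)\in M\cap B_{r/2}(z^\circ)$ which is a local minimizer of $g+(2\xi/3)\|\cdot-z'\|$ over $M$.
By the convex sum rule, $d(-z^*,N_M(z'))\le2\xi/3$ for some $z^*\in\partial g(z')$.
It remains to note that $N_M(z')\subset(\R_+x^*)\times N_K(w)$.
\end{proof}

We can now prove the implication (i)~$\Rightarrow$~(ii) in Theorem~\ref{main}.

\begin{theorem}\label{T33}
Let $\Omega_1,\ldots,\Omega_k\subset E$ be decomposable and $\Omega_{k+1},\ldots,\Omega_n\subset E$ be nonempty, closed and convex $(0\le k\le n)$.
Suppose that $\bigcap_{i=1}^n\Omega_i=\emptyset$ and the norms $\tn\cdot$ and $\tn\cdot_+$ are admissible.
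\begin{enumerate}
\item
Condition {\rm(GS)} holds.
\item
If $\Omega_{k+1},\ldots,\Omega_n$ are weak$^*$ closed and both norms are weak$^*$ lower semicontinuous, then the cone in \eqref{GS2} can be replaced by $\prod_{i\le k}N^1_{\Omega_i}(x_i)\times\prod_{i>k}N_{\Omega_i}(x_i)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\eps,\delta,\tau$ and $\widehat\omega$ be as in (GS), and take $\eps'\in(0,\eps)$ with $f(\widehat\omega)<\inf_{\widehat\Omega}f+\eps'$.
The function \eqref{gap} is a continuous seminorm on $E^n$.
By Lemma~\ref{EVP}, some $\hat x^\circ\in\widehat\Omega$ with $\tn{\hat x^\circ-\widehat\omega}_+<\delta$ minimizes
\[
g:=f+(\eps'/\delta)\tn{\cdot-\hat x^\circ}_+
\]
over $\widehat\Omega$.
As the sets have no common point, $f(\hat x^\circ)>0$.

Apply Theorem~\ref{T32} with $\Omega:=\prod_{i\le k}\Omega_i\subset L^\infty(T;X^k)$ and $K:=\prod_{i>k}\Omega_i$, an empty product being the space $\{0\}$.
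In view of Proposition~\ref{P2} and the convex sum rule, for every $\xi>0$ there are $\hat x\in\widehat\Omega$, $\hat x'\in E^n$ and $\hat y^*\in\partial f(\hat x')$ such that
\[
\tn{\hat x-\hat x^\circ}_+<\xi,\qquad\tn{\hat x'-\hat x^\circ}_+<\xi,\qquad
d\big(-\hat y^*,N^F_{\widehat\Omega}(\hat x)\big)<\eps'/\delta+\xi.
\]
In case (ii), the last inequality holds for the smaller cone.
Put $\hat x^*:=-\hat y^*$.
For small $\xi$, we have $\tn{\hat x-\widehat\omega}_+<\delta$, condition \eqref{GS2} holds, and $f(\hat x')>0$.
The last inequality and the form of $f$ imply the two equalities in \eqref{GS1}.
Moreover, $\ang{\hat y^*,\hat x'}=f(\hat x')$ and $|\ang{\hat y^*,\cdot}|\le f$.
Hence,
\[
\sum_{i=1}^{n-1}\ang{x_i^*,x_n-x_i}=\ang{\hat y^*,\hat x}\ge f(\hat x')-f(\hat x-\hat x').
\]
As $\xi\downarrow0$, the right-hand side tends to $f(\hat x^\circ)$, while $\tau f(\hat x)\to\tau f(\hat x^\circ)<f(\hat x^\circ)$.
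This proves the inequality in \eqref{GS1} for small $\xi$.
\end{proof}

\begin{remark}
\begin{enumerate}
\item
The norm $\tn\cdot$ need not be complete or monotone.
For instance, on a bounded Euclidean domain it can be built from an $L^p$ norm or a negative Sobolev norm.
The points $\hat x$ are still localized uniformly in $t$.
\item
Theorem~\ref{T32} also covers nonconvex functionals such as $\esssup_t\varphi(t,x(t))$ and, when $\mu(T)<\infty$, $\int\varphi(t,x(t))\,d\mu$, where $\varphi$ is a normal integrand bounded on bounded sets.
One takes the epigraph of $\varphi(t,\cdot)$ as $S(t)$ and minimizes a convex function of the additional variable.
\end{enumerate}
\end{remark}

\section{Approximate stationarity and transversality}\label{S4}

We now show that the normals obtained above characterize transversality exactly.
It costs nothing to replace the diagonal of $E^n$ by an arbitrary operator.
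Let $V$ and $W$ be Banach spaces, and let $Y:=E\times W$ carry any norm $\tn\cdot$ equivalent to the maximum norm.
Let $A:V\to Y$ be a bounded linear operator, and $Q:=\Omega\times K$, where $\Omega\subset E$ is decomposable and $K\subset W$ is closed and convex.

\begin{definition}\label{D4}
Let $\bar y\in Q$ and $\alpha>0$.
The pair $(A,Q)$ is $\alpha$-transversal at $\bar y$ if there is an $\eps>0$ such that, for all $\rho\in(0,\eps)$, $y\in Q\cap B_\eps(\bar y)$ and $a\in Y$ with $\tn a<\alpha\rho$, one can find $v\in V$ with $\|v\|<\rho$ and $y+a+Av\in Q$.
The supremum of such $\alpha$, or $0$ if there are none, is denoted by $\tr(A,Q;\bar y)$.
\end{definition}

When $Q=\widehat\Omega$, $Av=(v,\ldots,v)$ and $\bar y=(\bx,\ldots,\bx)$, this is the $\alpha$-transversality of $\{\Omega_1,\ldots,\Omega_n\}$ at $\bx$ from \cite[Section~4]{CuoKru}.
The collection is called \emph{approximately stationary} at $\bx$ when the constant equals $0$.
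Below, $\inf\emptyset=+\infty$.

\begin{theorem}\label{T4}
Let $\bar y\in Q$.
\begin{enumerate}
\item
We have
\begin{equation}\label{form}
\tr(A,Q;\bar y)=\lim_{\eps\downarrow0}\ \inf\big\{\|A^*y^*\|\ \big|\ y\in Q\cap B_\eps(\bar y),\ y^*\in N^F_Q(y),\ \tn{y^*}=1\big\}.
\end{equation}
\item
The formula remains true with $N^U_\Omega(x)\times N_K(w)$ in place of $N^F_Q(y)$, where $y=(x,w)$.
\item
Suppose that $V$ and $W$ are dual spaces, $K$ is weak$^*$ closed, $A$ is weak$^*$-to-weak$^*$ continuous and $\tn\cdot$ is weak$^*$ lower semicontinuous.
Then the formula remains true with $N^1_\Omega(x)\times N_K(w)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Denote the limits in (i), (ii) and (iii) by $\beta^F$, $\beta^U$ and $\beta^1$.
By Proposition~\ref{P2}, $\beta^F\le\min\{\beta^U,\beta^1\}$.
It therefore suffices to prove two claims.

\claim1
If $(A,Q)$ is $\alpha$-transversal at $\bar y$, then $\beta^F\ge\alpha$.
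\smallskip

Take $\eps$ from Definition~\ref{D4}.
Let $y\in Q\cap B_\eps(\bar y)$, $y^*\in N^F_Q(y)$, $\tn{y^*}=1$ and $\tn a<\alpha$.
For each $\rho\in(0,\eps)$, there is a $v_\rho$ with $\|v_\rho\|<\rho$ and $y+\rho a+Av_\rho\in Q$.
Then
\[
\rho\ang{y^*,a}-\rho\|A^*y^*\|\le\ang{y^*,\rho a+Av_\rho}\le o(\rho).
\]
Thus $\ang{y^*,a}\le\|A^*y^*\|$, and taking the supremum over $a$ gives $\alpha\le\|A^*y^*\|$.
\xqed

\claim2
If $(A,Q)$ is not $\alpha$-transversal at $\bar y$, then $\beta^U\le\alpha$.
Under the assumptions of (iii), also $\beta^1\le\alpha$.
\smallskip

Let $\eps>0$.
There are $\rho\in(0,\eps)$, $y\in Q\cap B_\eps(\bar y)$ and $a$ with $\tn a<\alpha\rho$ such that
\[
\varphi(u,v):=\tn{y+a+Av-u}>0\quad\text{whenever }u\in Q\text{ and }\|v\|<\rho.
\]
Note that $\varphi(y,0)<\alpha\rho$.
Fix $\gamma>0$, and apply Lemma~\ref{EVP} on $Q\times V$ with the norm $\gamma\tn u+\|v\|$ and the parameters $\alpha\rho$ and $\rho$.
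We obtain a point $(u^\circ,v^\circ)$ with $\|v^\circ\|<\rho$ and $\varphi(u^\circ,v^\circ)<\alpha\rho$ which minimizes
\[
g(u,v):=\varphi(u,v)+\alpha\gamma\tn{u-u^\circ}+\alpha\|v-v^\circ\|
\]
over $Q\times V$.
In particular, $\varphi(u^\circ,v^\circ)>0$ and $\tn{u^\circ-y}<(2\alpha+\|A\|)\eps$.

Apply Theorem~\ref{T32} to $g$, with the convex set $K\times V$ and a small $\xi\in(0,\eps)$.
At all points near $(u^\circ,v^\circ)$, the subgradients of $\varphi$ have the form $(-y^*,A^*y^*)$ with $\tn{y^*}=1$.
We thus obtain such a $y^*$, a point $u=(x,w)\in Q\cap B_\xi(u^\circ)$ and a $u^*\in N^U_\Omega(x)\times N_K(w)$ satisfying
\[
\tn{y^*-u^*}<\kappa:=\alpha\gamma+\xi,\qquad\|A^*y^*\|<\alpha+\xi.
\]
Under the assumptions of (iii), $g$ is weak$^*$ lower semicontinuous, and $N^U$ can be replaced by $N^1$.
If $\kappa<1$, then
\[
\frac{\|A^*u^*\|}{\tn{u^*}}\le\frac{\alpha+\xi+\kappa\|A\|}{1-\kappa},\qquad\tn{u-\bar y}<(2\alpha+\|A\|+2)\eps.
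\]
Letting $\gamma,\xi\downarrow0$ and then $\eps\downarrow0$ proves the claim.
\end{proof}

The next corollary is the extended extremal principle in $L^\infty$.
It contains the implication (i)~$\Rightarrow$~(iii) in Theorem~\ref{main}.

\begin{corollary}\label{EEP}
Let each of the closed sets $\Omega_1,\ldots,\Omega_n\subset E$ be convex or decomposable, and $\bx\in\bigcap_{i=1}^n\Omega_i$.
The collection is approximately stationary at $\bx$ if and only if it satisfies {\rm(EP)}.
In particular, {\rm(EP)} holds if the collection is extremal at $\bx$.
\end{corollary}

\begin{proof}
Group the factors of $\widehat\Omega$ as in the proof of Theorem~\ref{T33}.
Apply \eqref{form} with the maximum norm on $E^n$ and $Av:=(v,\ldots,v)$, so that $A^*\hat x^*=\sum_{i=1}^nx_i^*$.
This gives the equivalence.
For an extremal collection, Definition~\ref{D4} is violated at $y=(\bx,\ldots,\bx)$ for every $\alpha>0$ and every small $\rho$.
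\end{proof}

The dual space can be eliminated from the criterion altogether.
A nonconvex pointwise constraint turns out to be exactly as transversal as the worst of its linearizations by pointwise half-spaces.

\begin{corollary}\label{MF}
Let $\Omega\subset E$ be decomposable, $\bx\in\Omega$, $V$ be any Banach space, and $A:V\to E$ be bounded and linear.
Then, for the norm $\|\cdot\|_\infty$,
\[
\tr(A,\Omega;\bx)=\lim_{\eps\downarrow0}\ \inf_{x,T_0,p}\ \sup_{\|v\|\le1}\ \essinf_{t\in T_0}\ang{p(t),(Av)(t)},
\]
where the infimum is taken over all $x\in\Omega\cap B_\eps(\bx)$ and all normal fields $(T_0,p)$ to $\Omega$ at $x$.
\end{corollary}

\begin{proof}
By Proposition~\ref{P2}, the elements of $N^U_\Omega(x)$ of norm one are the functionals $\nu p$ with $\nu\ge0$ and $\nu(1)=1$.
For a fixed normal field, these $\nu$ form a weak$^*$ compact convex set.
By the minimax theorem,
\[
\min_\nu\|A^*(\nu p)\|=\sup_{\|v\|\le1}\min_\nu\ang{\nu p,Av}=\sup_{\|v\|\le1}\essinf_{t\in T_0}\ang{p(t),(Av)(t)}.
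\]
It remains to use Theorem~\ref{T4}(ii) with $W:=\{0\}$.
\end{proof}

\begin{remark}
The number $\tr(A,Q;\bar y)$ is the rate of covering of the mapping $v\mapsto Q-\bar y-Av$ at the origin.
This rate is unchanged by perturbations with zero strict derivative \cite{Iof17}.
Thus, for a mapping $G:V\to Y$ strictly differentiable at $\bar v$ with $G(\bar v)=\bar y$, formula \eqref{form} with $A:=G'(\bar v)$ gives the reciprocal of the modulus of metric regularity of $v\mapsto Q-G(v)$ at $(\bar v,0)$.
Examples are the constraints $(v(t),\dot v(t))\in S(t)$ and $\nabla v(t)\in S(t)$ in $W^{1,\infty}$.
\end{remark}

\section{Necessity of superreflexivity}\label{S5}

Without superreflexivity, separation fails already for two sets, and it fails by a fixed margin at all their points.

\begin{theorem}\label{T5}
Suppose that $X$ is not superreflexive and $T$ contains infinitely many disjoint sets of positive measure.
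Then there are a decomposable set $\Omega_1\subset E$, a closed convex set $\Omega_2\subset E$, a vector $a\in E$ and a number $c>0$ such that
\begin{enumerate}
\item
$0\in\Omega_1\cap\Omega_2$, and $\Omega_1\cap(\Omega_2-\eps a)=\emptyset$ for all $\eps>0$;
\item
$\|x_1^*+x_2^*\|\ge c(\|x_1^*\|+\|x_2^*\|)$ for all $x_i\in\Omega_i$ and $x_i^*\in N^F_{\Omega_i}(x_i)$ $(i=1,2)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The statement is invariant under equivalent renormings.
We may thus assume that $X=Z\times\R$ with the maximum norm, where $Z$ is not superreflexive.
Take $\delta$ from Lemma~\ref{SRX}(iii).
For each $m\ge1$, use the corresponding tree to define
\[
\varphi_m(z):=\max_{|\sigma|\le m}\big(\ang{z^*_\sigma,z}-|\sigma|/\sqrt m\big)\qquad(z\in Z).
\]
This function is convex and $1$-Lipschitz, and $\varphi_m(0)=0$.

\claim1
If $2\|z\|<\sqrt m$, then there is a unit vector $w\in Z$ such that
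\begin{equation}\label{rough}
\varphi_m(z+rw)+\varphi_m(z-rw)-2\varphi_m(z)\ge\delta r-2/\sqrt m\quad\text{for all }r>0.
\end{equation}
It can be chosen as a Borel function of $z$.
\smallskip

A string of length $m$ contributes at most $\|z\|-\sqrt m<-\|z\|$ to the maximum, which is less than the contribution of the empty string.
So the maximum is attained at some $\sigma$ with $|\sigma|<m$.
Take the first such $\sigma$ in a fixed ordering, and a unit vector $w$, depending only on $\sigma$, with $\ang{z^*_{\sigma+}-z^*_{\sigma-},w}>\delta$.
Then
\[
\varphi_m(z\pm rw)\ge\ang{z^*_{\sigma\pm},z\pm rw}-(|\sigma|+1)/\sqrt m.
\]
Adding these two inequalities gives \eqref{rough}.
\xqed

Partition $T$ into sets $T_1,T_2,\ldots$ of positive measure, and put $\varphi(t,z):=\varphi_m(z)$ for $t\in T_m$.
Choose subsets $T_m'\subset T_m$ of finite positive measure.
For $\psi\in L^\infty(T)$, let $\chi(\psi)$ be the limit, along a fixed free ultrafilter, of the means of $\psi$ over the sets $T_m'$.
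Then $\chi$ is a positive linear functional, $\chi(1)=1$, and
\begin{equation}\label{chi}
\chi(\psi)\ge\liminf_{m\to\infty}\,\essinf_{T_m}\psi.
\end{equation}
Write the elements of $E$ as $(z,s)$, and define $q(z,s):=\chi(s)+\chi(\|z(\cdot)\|)$,
\[
\Omega_1:=\{(z,s)\mid s(t)\ge-\varphi(t,z(t))\ \text{a.e.}\},\qquad\Omega_2:=\{(z,s)\mid q(z,s)\le0\},\qquad a:=(0,1).
\]
The function $q$ is continuous and sublinear.
Since $\varphi(t,z)\le\|z\|$, we have $q\ge0$ on $\Omega_1$, while $q\le-\eps$ on $\Omega_2-\eps a$.
This proves (i).

\claim2
If $x_i\in\Omega_i$ and $x_i^*\in N^F_{\Omega_i}(x_i)$ $(i=1,2)$, then $\|x_1^*+x_2^*\|\ge(\delta/4)\|x_2^*\|$.
\smallskip

Since $q(-a)<0$, we have $x_2^*\in\lambda\,\partial q(x_2)$ for some $\lambda\ge0$.
Hence, $\|x_2^*\|\le2\lambda$ and $\ang{x_2^*,(0,\psi)}=\lambda\chi(\psi)$ for all $\psi\in L^\infty(T)$.

Let $x_1=(z,s)$.
For $t\in T_m$ with $\sqrt m>2\|z\|_\infty$, let $w(t)$ be the vector associated with $z(t)$ in Claim 1.
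Put $w(t):=0$ for the other $t$.
For $r>0$, the points
\[
u_r^\pm:=\big(z\pm rw,\ s+\varphi(\cdot,z)-\varphi(\cdot,z\pm rw)\big)
\]
belong to $\Omega_1\cap\overline B_r(x_1)$.
The vector $b_r:=u_r^++u_r^--2x_1$ has the form $(0,-\psi_r)$, and $\chi(\psi_r)\ge\delta r$ by \eqref{rough} and \eqref{chi}.
Therefore $\ang{x_2^*,b_r}\le-\lambda\delta r$.
On the other hand, $\ang{x_1^*,b_r}\le o(r)$ and $\|b_r\|_\infty\le2r$.
Consequently,
\[
2r\|x_1^*+x_2^*\|\ge-\ang{x_1^*+x_2^*,b_r}\ge\lambda\delta r-o(r),
\]
and $\|x_1^*+x_2^*\|\ge\lambda\delta/2\ge(\delta/4)\|x_2^*\|$.
\xqed

Finally, $\|x_1^*\|+\|x_2^*\|\le\|x_1^*+x_2^*\|+2\|x_2^*\|\le(1+8/\delta)\|x_1^*+x_2^*\|$, which is (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Assertion (i) implies (ii) and (iii) by Theorem~\ref{T33} and Corollary~\ref{EEP}.
If (i) fails, the pair in Theorem~\ref{T5} is extremal at $0$ and violates (EP).
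For the disjoint pair $\{\Omega_1,\Omega_2-a\}$ and the maximum norms, (GS) with a fixed $\eps$ and $\delta\to\infty$ would give normals arbitrarily close to two opposite unit vectors.
This contradicts Theorem~\ref{T5}(ii).
\end{proof}

\section{Sequence spaces}\label{S6}

The convex set in Theorem~\ref{T5} is defined by a limit at infinity.
We finally show that, for counting measures, sets of this kind are the only obstacle when $X$ is reflexive.
No common step length is available now.
Instead, we arrange $N$ steps so that each coordinate is left uncontrolled in just one of them.

Let $I$ be an arbitrary set and $E:=\ell^\infty(I;X)$, where $X$ need not be separable.
A decomposable set is now a nonempty set of the form $\Omega=E\cap\prod_{i\in I}S_i$ with closed $S_i\subset X$.
We need the following known consequence of the multidirectional mean value inequality (cf. \cite{ClaLed94,CLSW}), and include a proof.

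\begin{lemma}\label{L6}
Let $\Theta$ be a closed subset of an Asplund space, $u\in\Theta$, $K$ be a nonempty bounded convex set with $d(u+K,\Theta)>0$, and $\eps>0$.
Then there are $x\in\Theta$ and $x^*\in N^F_\Theta(x)$ with $d(x,u+[0,1]K)<\eps$ and $\inf_{h\in K}\ang{x^*,h}>0$.
\end{lemma}

\begin{proof}
Let $\Delta:=d(u+K,\Theta)$ and $r:=\sup_{h\in K}\|h\|\ge\Delta$.
Take $M>0$ with $3/M<\min\{\eps,\Delta/2\}$, and set
\[
g(y):=\inf\{M\|y-u-sh\|-s\mid s\in[0,1],\ h\in K\}.
\]
This function is convex and Lipschitz, $g\ge-1$ and $g(u)\le0$.
By Lemmas~\ref{EVP} and~\ref{FSR}, there are $x\in\Theta$, $y$, $y^*\in\partial g(y)$ and $x^*\in N^F_\Theta(x)$ with $g(y)<1$, $\|x-y\|<1/M$ and $\|x^*+y^*\|<1/(2r)$.

Any pair $(s,h)$ with $M\|y-u-sh\|-s<1$ satisfies $\|x-u-sh\|<3/M$.
This proves the first assertion.
It also gives $\Delta\le\|x-u-h\|<\Delta/2+(1-s)r$, so that $s+s_0<1$ for $s_0:=\Delta/(2r)$.
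For $h'\in K$, we have $sh+s_0h'\in(s+s_0)K$.
Taking the infimum over such pairs $(s,h)$, we get $g(y+s_0h')\le g(y)-s_0$.
Hence, $\ang{y^*,h'}\le-1$ and $\ang{x^*,h'}\ge1/2$.
\end{proof}

\begin{theorem}\label{T6}
Let $X$ be Asplund, $\Omega\subset\ell^\infty(I;X)$ be decomposable, $\omega\in\Omega$ and $\eps>0$.
Let $C\subset\overline B_r(0)$ be nonempty, convex and compact in the product of the weak topologies.
Suppose that $d(\omega+C,\Omega)>0$.
Then there are a finite set $J\subset I$, points $x_i\in S_i\cap B_{r+\eps}(\omega_i)$ and normals $x_i^*\in N^F_{S_i}(x_i)$ $(i\in J)$ such that
\[
\inf_{h\in C}\sum_{i\in J}\ang{x_i^*,h_i}>0.
\]
\end{theorem}

\begin{proof}
By a \emph{selection on} $P\subset I$ we mean a finitely supported family $p=(p_i)_{i\in I}$ which vanishes outside $P$ and in which each $p_i$ is a Fr\'echet normal to $S_i$ at some point of $S_i\cap B_{r+\eps}(\omega_i)$.
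A sum of selections with disjoint supports is a selection.
For a compact convex set $D\subset C$, put
\[
D(p):=\{h\in D\mid\ang{p_i,h_i}\le0\ \text{for all }i\}.
\]
We say that $D$ is \emph{solvable on} $P$ if $D(p)\ne\emptyset$ for all selections $p$ on $P$.
Such a set is nonempty, because $p=0$ is a selection.
By compactness, solvability on $P$ is preserved by intersections of chains.

Suppose that $C(p)=\emptyset$ for a selection $p$ with support $J$.
Then the compact convex set $\{(\ang{p_i,h_i})_{i\in J}\mid h\in C\}$ misses the nonpositive orthant of $\R^J$.
Strict separation gives numbers $s_i\ge0$ for which $x_i^*:=s_ip_i$ are as required.
It remains to show that $C$ cannot be solvable on $I$.
Assume that it is.

For a finite set $J$, let $\pi_J$ be the projection onto $X^J$, which carries the maximum norm.

\claim1
Let $D$ be solvable on $P$, and $J\subset P$ be finite and nonempty.
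There is a convex set $K\subset\pi_J(D)$ with the following properties:
\begin{itemize}
\item[(a)]
for every selection $p$ on $J$, some $c\in K$ satisfies $\ang{p_i,c_i}\le0$ $(i\in J)$;
\item[(b)]
for all $c\in K$ and $\eta>0$, there is a finite set $J'$ with $J\subset J'\subset P$ such that $\{h\in D\mid\|\pi_Jh-c\|\le\eta\}$ is solvable on $P\setminus J'$.
\end{itemize}

In the proof of this claim, $J'$ ranges over the finite sets with $J\subset J'\subset P$, directed by inclusion.
Let $\mathcal F$ be the family of all closed convex sets $F\subset X^J$ such that, for every $J'$, there is a selection $q$ on $P\setminus J'$ with $\pi_J(D(q))\subset F$.
Put $K:=\pi_J(D)\cap\bigcap_{F\in\mathcal F}F$.

Given a selection $p$ on $J$ and $F_1,\ldots,F_l\in\mathcal F$, we can choose the corresponding selections $q^1,\ldots,q^l$ successively so that their supports are disjoint.
Since $D(p+q^1+\ldots+q^l)\ne\emptyset$, the weakly compact set $\pi_J(D(p))$ meets $F_1\cap\ldots\cap F_l$.
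Hence, it meets $K$, which proves (a).

Suppose that (b) fails for some $c\in K$ and $\eta>0$.
Then, for every $J'$, there is a selection $q^{J'}$ on $P\setminus J'$ such that the convex set $\pi_J(D(q^{J'}))$ misses $\overline B_\eta(c)$.
So there is a functional $\lambda^{J'}$ of norm one with
\[
\ang{\lambda^{J'},y-c}\ge\eta\quad\text{for all }y\in\pi_J(D(q^{J'})).
\]
Let $\lambda$ be a weak$^*$ cluster point of the net $(\lambda^{J'})$.
The set $\{y\mid\ang{\lambda,y-c}\ge\eta/2\}$ does not contain $c$, so it is not in $\mathcal F$.
Thus, there is a finite set $J_0\supset J$ such that, for every selection $q$ on $P\setminus J_0$, some $y\in\pi_J(D(q))$ satisfies $\ang{\lambda,y-c}<\eta/2$.

We construct $q^k$, $\lambda^k$ and $y^k$ by induction, keeping $\ang{\lambda,y^k-c}<\eta/2$.
At step $k$, choose $J'$ containing $J_0$ and the supports of $q^1,\ldots,q^{k-1}$ such that $\ang{\lambda^{J'},y^l-c}<\eta/2$ for all $l<k$.
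This is possible because $\lambda$ is a cluster point.
Put $q^k:=q^{J'}$ and $\lambda^k:=\lambda^{J'}$, and take $y^k\in\pi_J(D(q^1+\ldots+q^k))$ with $\ang{\lambda,y^k-c}<\eta/2$.
Then
\[
\ang{\lambda^k,y^l-c}\ge\eta\quad(k\le l),\qquad\ang{\lambda^k,y^l-c}<\eta/2\quad(k>l).
\]
We conclude by the double limit argument of Grothendieck \cite{Gro52}.
Let $y$ be a weak cluster point of $(y^l)$, and $\lambda'$ be a weak$^*$ cluster point of $(\lambda^k)$.
The first inequalities give $\ang{\lambda',y-c}\ge\eta$, and the second ones give $\ang{\lambda',y-c}\le\eta/2$.
This contradiction proves (b).
\xqed

Fix $\eta\in(0,\eps/2)$ and an integer $N\ge2$ with $r/N+2\eta<d(\omega+C,\Omega)$.
We say that sets $D_1,\ldots,D_N\subset C$ \emph{settle} an index $i$ if
\[
d\Big(\omega_i+\frac1N\sum_{k=1}^Nh_i^k,\ S_i\Big)\le\frac rN+2\eta\quad\text{for all }h^1\in D_1,\ldots,h^N\in D_N.
\]
This property passes to subsets of the $D_k$.

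\claim2
Let $D_1,\ldots,D_N$ be solvable on $P$, and $i_0\in P$.
There are a set $I_0$ with $i_0\in I_0\subset P$ and compact convex sets $D_k'\subset D_k$ which are solvable on $P\setminus I_0$ and settle every $i\in I_0$.
\smallskip

We shrink the sets $D_k$ in cyclic order, constructing at the same time an increasing sequence of finite sets $J_l\subset P$.
We also update points $u_i\in S_i$, starting from $u_i:=\omega_i$.
Put $J_l:=\emptyset$ for $l\le1$.
At stage $l=1,2,\ldots$, the set $J_l$ is known, and we treat the set $D_k$ with $k\equiv l\pmod N$.
It will be solvable on $P\setminus J_{l-N+1}$ before this stage and on $P\setminus J_{l+1}$ after it.

Let $J:=J_l\setminus J_{l-N+1}$.
If $J=\emptyset$, put $J_{l+1}:=J_l\cup\{i_0\}$ and change nothing else.
Otherwise, take $K$ from Claim 1 for $D_k$, $P\setminus J_{l-N+1}$ and $J$.
Each $u_i$ is updated exactly at the stages at which $i\in J$.
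There are $N-1$ such stages at most, and each update will move $u_i$ by at most $(r+\eta)/N$.
So at present $\|u_i-\omega_i\|\le(N-2)(r+\eta)/N$ for $i\in J$.

Put $u:=(u_i)_{i\in J}$ and $\Theta:=\prod_{i\in J}S_i$.
We have $d(u+K/N,\Theta)=0$.
Indeed, otherwise Lemma~\ref{L6}, with $\eps/2$ in place of $\eps$, would give normals $p_i$ to $S_i$ at points of $B_{r+\eps}(\omega_i)$ such that $\sum_{i\in J}\ang{p_i,c_i}>0$ for all $c\in K$, contrary to (a).
Hence, there are $c\in K$ and $u_i'\in S_i$ with
\begin{equation}\label{upd}
\|u_i+c_i/N-u_i'\|<\eta/N\qquad(i\in J).
\end{equation}
Replace $u_i$ by $u_i'$ for $i\in J$, and $D_k$ by $\{h\in D_k\mid\|\pi_Jh-c\|\le\eta\}$.
With $J'$ from (b), put $J_{l+1}:=J_l\cup J'\cup\{i_0\}$.
The new $D_k$ is solvable on $P\setminus J_{l+1}$, and the stage is complete.

Let $I_0:=\bigcup_lJ_l$, and let $D_k'$ be the intersection of the successive versions of $D_k$.
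These sets are solvable on $P\setminus I_0$.
An index $i\in J_{l+1}\setminus J_l$ belongs to $J$ precisely at the stages $l+1,\ldots,l+N-1$.
At these stages, $N-1$ different sets $D_k$ are treated.
Let $h^k\in D_k'$ $(k=1,\ldots,N)$.
For each of the $N-1$ values of $k$ just mentioned, $h^k_i$ is within $\eta$ of the vector $c_i$ used in \eqref{upd}.
For the remaining value, $\|h^k_i\|\le r$.
Adding up the inequalities \eqref{upd}, we see that the final point $u_i\in S_i$ is within $r/N+2\eta$ of $\omega_i+\frac1N\sum_kh^k_i$.
Thus $i$ is settled.
\xqed

Consider all tuples $(P,D_1,\ldots,D_N)$ in which the compact convex sets $D_k\subset C$ are solvable on $P$ and settle every $i\notin P$.
Order them by componentwise inclusion.
The tuple $(I,C,\ldots,C)$ is one of them, and the componentwise intersection of a chain is again such a tuple.
By Zorn's lemma, there is a minimal tuple, and $P=\emptyset$ for it by Claim 2.
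Taking any $h^k\in D_k$, we obtain $h:=\frac1N\sum_kh^k\in C$ with $d(\omega+h,\Omega)\le r/N+2\eta$.
This contradicts the choice of $\eta$ and $N$.
\end{proof}

\begin{corollary}\label{C6}
Let $X$ be reflexive and $E:=\ell^\infty(I;X)$.
Then Theorems~\ref{T32}{\rm(ii)}, \ref{T33}{\rm(ii)} and~\ref{T4}{\rm(iii)} remain true, and the normals to the decomposable sets can be taken finitely supported.
\end{corollary}

\begin{proof}
On bounded subsets of $E$, the weak$^*$ topology is the product of the weak topologies.
Superreflexivity and separability enter the proofs of these statements only when Theorem~\ref{T31}(ii) is applied in the proof of Theorem~\ref{T32}.
There, with $\omega=x^\circ$ and $\eps=r$, Theorem~\ref{T6} provides the required $x$ and $x^*$ once we put $x_i:=\omega_i$ and $x_i^*:=0$ for $i\notin J$.
\end{proof}

\begin{remark}
If $X$ is separable and reflexive but not superreflexive, Theorem~\ref{T5} shows that the weak$^*$ assumptions in Corollary~\ref{C6} cannot be omitted.
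We do not know whether Theorem~\ref{T31}(ii) holds for such $X$ when the measure is nonatomic.
\end{remark}

\end{document}
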